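# Clustering Without the Parameters: The Optimal Misclassification under Approximation Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-median instance has the $(1+\alpha,\varepsilon)$-property if every $(1+\alpha)$-approximate solution misclassifies at most an $\varepsilon$ fraction of the points with respect to an unknown target clustering. Balcan, Blum and Gupta showed how to achieve misclassification $O(\varepsilon+\varepsilon/\alpha)$ on such instances, provided that $\alpha$ and $\varepsilon$ are supplied. Schalekamp, Yu and van Zuylen pointed out that no efficient way to find these parameters is known, and asked whether the dependence on $\varepsilon/\alpha$ can be avoided.

We show that the parameters are unnecessary, and we determine the optimal dependence on them. We give a randomized polynomial time algorithm that receives only the instance and has expected misclassification $4\varepsilon/\alpha+O(\varepsilon)$, simultaneously for all $\alpha$ and all $\varepsilon$ (rounded up to the next multiple of $1/n$) for which the property holds. No assumption on the cluster sizes is needed. Unless $NP=RP$, no polynomial time algorithm improves the constant 4, even if it is given $\alpha$ and $\varepsilon$. Finally, if $\alpha$ is a small constant and the running time may depend on it arbitrarily, it is still hard to achieve $(1-\delta)\varepsilon/\alpha$. In particular, for $\varepsilon=\alpha$ it is hard to classify even a $\delta$ fraction of the points correctly.

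# 1 Introduction

When data is clustered by minimizing an objective such as $k$-median, the objective value is usually a means to an end: the user wants to recover the groups that underlie the data. Balcan, Blum and Gupta [3] studied the assumption that justifies this practice, namely that all $(1+\alpha)$-approximate solutions are $\varepsilon$-close to the target clustering. Under this assumption they get close to the target in polynomial time, even when it is $NP$-hard to find a $(1+\alpha)$-approximate solution. For arbitrary cluster sizes their guarantee is $25\varepsilon+40\varepsilon/\alpha$ (see [18]).

Schalekamp, Yu and van Zuylen [18] examined what it takes to use this result. The algorithm is built on a distance threshold that is computed from $\alpha$, $\varepsilon$ and the optimal value. They proved that checking a proposed pair $(\alpha,\varepsilon)$ is $NP$-hard. They also considered trying all thresholds and keeping the cheapest outcome, and showed that the analysis of [3] cannot justify this rule. In addition, they asked whether the loss of a factor $1/\alpha$, which made the guarantee vacuous on their data, is unavoidable.

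Together these concerns form one question: what does the assumption allow an efficient algorithm to achieve, and how much of that can be achieved without knowing the parameters? This paper answers that question for the $k$-median objective.

## 1.1 Our contributions

Our main result is an algorithm that needs no parameters. For every pair $(\alpha,\varepsilon)$ for which an instance on $n$ points has the $(1+\alpha,\varepsilon)$-property, the expected number of points it misclassifies is at most
$$\left(\frac4\alpha+O(1)\right)(\varepsilon n+1)$$
(Theorem 2 and Corollary 6). The algorithm does not find the correct threshold. It uses a linear program to compute a value that may be much too large, and picks a uniformly random threshold below that value. An overestimate merges some target clusters, but it also loses fewer outlying points. The second effect pays for the first as soon as the optimal value is known to within a factor less than 2.

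We then show that the constant 4 is optimal (Theorem 10). Unless $NP=RP$, it cannot be improved in polynomial time, even with knowledge of $\alpha$ and $\varepsilon$. Under a standard assumption from parameterized complexity, it cannot be improved in time $f(\alpha,k)$ times a polynomial either. Hence knowing the parameters does not help in the leading term.

The instances in that proof have $\alpha\to0$. We therefore also consider fixed $\alpha$ and $\varepsilon$, where running times such as $n^{1/\alpha}$ are allowed. For all small $\alpha$ and all $\varepsilon\le\alpha$, we show that misclassification $(1-\delta)\varepsilon/\alpha$ is hard to achieve (Theorem 14). The loss of $\Theta(1/\alpha)$ is thus unavoidable in this regime too, although here we only determine the constant to be between 1 and 4.

## 1.2 Related Work

Stronger results are known if the target clusters are large. Balcan et al. [3] get $\varepsilon$-close when all clusters have size $\Omega((1+1/\alpha)\varepsilon n)$, and [18] shows that their algorithm then also approximates the objective. For constant $\alpha$, Awasthi, Blum and Sheffet [2] reduce the required size to order $\varepsilon n$ by means of an approximation scheme. Cohen-Addad and Schwiegelshohn [11] show that local search is an approximation scheme under the stability condition of [2]. Ben-David [6] discusses the constants in this literature and the difficulty of testing its assumptions. For arbitrary cluster sizes and small $\alpha$, we know of no earlier guarantee for an algorithm without parameters. The earlier hardness results we know of for this property [3, 4] concern the objective value and not the misclassification.

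We use a $k$-median approximation algorithm as a black box. Cohen-Addad et al. [10] achieve ratio $2+\delta$ with high probability, for any $\delta>0$. Byrka et al. [8, Theorem 1.1] find in polynomial time a solution of expected cost at most $1.9999$ times the optimum. Smaller ratios are announced in [7] and [17].

Several of our tools come from earlier work. Lemma 1 sharpens Lemma 3.1 of [3] and follows its reassignment argument. The algorithm uses the rounding of Kleinberg and Tardos [15], a random threshold as in Călinescu, Karloff and Rabani [9], and the pivoting of Ailon, Charikar and Newman [1]. Its choice of scale is in the spirit of Lepskii's method [16]. The lower bounds use the usual embedding of set cover in a metric [13], a pruning argument from the study of approximable sets [5], and codes to create a gap, as in [14].

# 2 Problem Definition

## 2.1 $k$-median Problem

An instance consists of a finite set $X$, a symmetric distance function $d$ on $X$ that obeys the triangle inequality, a set $V\subseteq X$ of $n$ points, and an integer $k$. Distinct points may be at distance zero. A solution consists of a partition $C_1,\dots,C_k$ of $V$ and centers $v_1,\dots,v_k\in X$, and its cost is $\sum_i\sum_{x\in C_i}d(x,v_i)$. The minimum cost is $OPT$. As in [3] and [18, Section 4.4.3], all $k^n$ clusterings are allowed. Thus points need not go to their closest center, clusters may be empty, and centers may coincide. We write $x^+=\max\{x,0\}$.

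## 2.2 Setting of Balcan, Blum and Gupta

There is an unknown target clustering $C_1^*,\dots,C_k^*$. Given a matching between the clusters of a clustering and those of the target, a point is *misclassified* if its cluster is not matched to its target cluster. We count misclassified points under the best matching. A clustering is $\varepsilon$-close to the target if it misclassifies at most $\varepsilon n$ points.

**Definition 1 ($(1+\alpha,\varepsilon)$-property).** *An instance has this property if all solutions of cost at most $(1+\alpha)OPT$ are $\varepsilon$-close to the target clustering.*

The algorithm relies only on the following consequence, which we prove in Appendix A.

**Lemma 1.** *Suppose that the $(1+\alpha,\varepsilon)$-property holds and $OPT>0$. Let $m=\lfloor\varepsilon n\rfloor+1$ and $\lambda=\alpha OPT/m$. Let $O_1,\dots,O_k$ be an optimal clustering, numbered according to its best matching with the target. Then we can call at most $8m$ points bad, and the others good, so that*

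*(i) every good point of $O_j$ lies in $C_j^*$;*

*(ii) good points in different clusters are at distance at least $\lambda$.*

# 3 An Algorithm Without Parameters

Let $U$ be the cost of some solution. For $\tau\in(0,\infty]$, consider the following program. It gives each $x\in V$ a probability distribution $\mu_x$ on $X$ and a number $z_x\ge0$.

$$
\begin{aligned}
LP(\tau):\qquad \min\ &\sum_{x\in V}z_x\\
\text{s.t. }\ &\sum_{x\in V}\sum_{v\in X}\mu_x(v)\,d(x,v)\le U,\\
&\|\mu_x-\mu_y\|_1\le 2(z_x+z_y)\qquad\text{for all }x,y\in V\text{ with }d(x,y)<\tau .
\end{aligned}
$$

This can be written as a linear program of polynomial size, and we denote its value by $Z(\tau)$. It asks how many points must be exempted if close points have to share a center and the cost has to stay at most $U$. The number of centers is not restricted. The program is always feasible, since we can concentrate $\mu_x$ on $x$ and set $z_x=1$.

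Kleinberg and Tardos [15] show how to sample labels $c(x)\in X$ in randomized polynomial time so that $c(x)$ has distribution $\mu_x$, and $\Pr[c(x)\ne c(y)]\le\|\mu_x-\mu_y\|_1$ for all $x,y$. Our algorithm is given in Figure 1.

> **Input:** $(X,V,d,k)$, a solution of cost $U$, and a constant $K\ge2$. If $U=0$, return that solution.
>
> 1. Among $\infty$ and the positive distances between points of $V$, choose $\tau$ to minimize $U/\tau+KZ(\tau)$. Let $(\mu,z)$ be optimal for $LP(\tau)$.
> 2. Round $\mu$ to labels $c(x)$. Independently, choose $\theta$ uniformly from $(0,\tau)$. If $\tau=\infty$, let $\theta=\infty$.
> 3. For $v\in X$, call $\{x\in V:c(x)=v,\ d(x,v)<\theta/2\}$ the *block* of $v$. Choose a uniformly random member of each nonempty block, and let $\varphi(x)$ be this member for all $x$ in the block. For points in no block, let $\varphi(x)=x$.
> 4. Let $R\leftarrow V$. While $R\ne\emptyset$, choose $x\in R$ uniformly at random and remove from $R$ the *piece* $\{y\in R:c(y)=c(x),\ d(\varphi(x),\varphi(y))<\theta\}$. Call $\varphi(x)$ the *head* of this piece.
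> 5. Return the $k$ largest pieces (all pieces, if there are fewer), adding the remaining points to an arbitrary cluster.

Figure 1: Clustering algorithm that uses neither $\alpha$ nor $\varepsilon$.

**Theorem 2.** *Suppose $U\le\rho\,OPT$. For every $\alpha>0$ and $\varepsilon\ge0$ such that the instance has the $(1+\alpha,\varepsilon)$-property, the expected number of points misclassified by the algorithm in Figure 1 is at most*
$$\left(\frac{\max\{4,\ (2+8/K)\rho\}}{\alpha}+32(K+1)\right)(\lfloor\varepsilon n\rfloor+1).$$

*Proof.* If $OPT=0$, we return an optimal solution, which is $\varepsilon$-close. Otherwise we use the notation of Lemma 1. Let $b=8m$ and $Z=Z(\tau)$, and let $w(x)$ be the distance from $x$ to its center in the optimal solution.

Concentrating each $\mu_x$ on the optimal center of $x$, with $z_x=1$ for bad points and $z_x=0$ for good points, gives a feasible solution to $LP(\lambda)$. Rounding $\lambda$ up to the nearest value considered in Step 1 does not change the program. Hence
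$$U/\tau+KZ\le U/\lambda+Kb. \tag{1}$$

For each $j$, consider the good points $x\in O_j$ with $w(x)<\theta/2$. If there are any, let $a_j$ be one with the smallest $z$-value, breaking ties in a fixed way. Define *core $j$* to be those among these points that have the same label as $a_j$. Two points of a core are at distance less than $\theta$. Let $S$ be the set of points that are in no core.

**Claim 3.** $\mathbb E|S|\le b+2OPT/\tau+4Z$.

There are at most $b$ bad points. A point has $w(x)\ge\theta/2$ with probability at most $2w(x)/\tau$. Now fix $\theta$, and let $x\in O_j$ be good with $w(x)<\theta/2$. Then $d(x,a_j)<\tau$. Since the labels are independent of $\theta$, we have $c(x)\ne c(a_j)$ with probability at most $2(z_x+z_{a_j})\le4z_x$. ◇

The next claim says that a small set of points cannot attract much of the data in Steps 3 and 4, wherever these points are located.

**Claim 4.** *Fix $\theta$, the labels and a set $A\subseteq V$. Then $\mathbb E|\varphi^{-1}(A)|=|A|$, and the pieces with their head in $A$ have expected total size $|A|$.*

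A block $B$ is mapped into $A$ with probability $|A\cap B|/|B|$, which gives the first statement. Now fix $\varphi$. Call $x$ and $y$ neighbors if $c(x)=c(y)$ and $d(\varphi(x),\varphi(y))<\theta$. This relation is symmetric and reflexive. Let $s(x)$ be the size of the piece formed when $x$ is chosen in Step 4, or 0 if $x$ is never chosen.

Consider an iteration in which $x\in R$ has $D$ neighbors in $R$. Its expected contribution to $s(x)$ is $D/|R|$, which is also the probability that it removes $x$. As $x$ is removed exactly once, $\mathbb E\,s(x)=1$. Summing over $x\in\varphi^{-1}(A)$ and then averaging over $\varphi$ gives the second statement. ◇

Let $Y=\{x:d(x,c(x))\ge\lambda/2\}$. This set is independent of $\theta$, and $\mathbb E|Y|\le2U/\lambda$ by the first constraint of the linear program.

**Claim 5.** *Given $\theta$ and the labels, the expected number of misclassified points is at most $2|S|+2b$ if $\theta\le\lambda$, and at most $2|S|+|Y|$ if $\theta>\lambda$.*

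Let $H$ be the total size of the pieces with their head in $S$, so that $\mathbb EH=|S|$ by Claim 4. Since $\varphi$ preserves labels, points that it maps into the same core are neighbors. So at most one piece has its head in any given core. Thus at most $k$ pieces contain all but $H$ points, and at most $H$ points lie outside the pieces selected in Step 5.

Suppose $\theta\le\lambda$. Match a selected piece with its head in core $j$ to $C_j^*$. If $x$ is in this piece, then $\varphi(x)$ is at distance less than $\theta\le\lambda$ from both $x$ and the head. If $x$ and $\varphi(x)$ are good, Lemma 1 gives $x\in C_j^*$. Hence a point $x$ is misclassified only if its piece is not selected, its piece has its head in $S$, $x$ is bad, or $\varphi(x)$ is bad. By Claim 4, the expected number of such points is at most $2|S|+2b$.

Suppose $\theta>\lambda$. The points of core $j$ outside $Y$ share a label and are within distance less than $\lambda/2<\theta/2$ of it. They therefore lie in one block, and hence in one piece, which we match to $C_j^*$ if it is selected. By Lemma 1(ii), good points of different clusters cannot both be within distance less than $\lambda/2$ of the same label. So different cores give different labels, and thus different pieces. At most $|S|+|Y|+H$ points are misclassified. ◇

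Since $\Pr[\theta>\lambda]=(1-\lambda/\tau)^+$, Claims 3 and 5 bound the expected number of misclassified points by
$$4b+8Z+\frac{4OPT}{\tau}+2U\left(\frac1\lambda-\frac1\tau\right)^+ . \tag{2}$$

If $\tau\ge\lambda$, then (1) gives $Z\le b+(U/K)(1/\lambda-1/\tau)$, so (2) is at most
$$12b+\frac{4OPT}\tau+\left(2+\frac8K\right)\rho\,OPT\left(\frac1\lambda-\frac1\tau\right)\le12b+\max\left\{4,\left(2+\frac8K\right)\rho\right\}\frac{OPT}\lambda .$$

If $\tau<\lambda$, we use $OPT\le U$, $K\ge2$ and (1) to see that (2) is at most
$$4b+\frac{4OPT}{\lambda}+4\left(\frac U\tau-\frac U\lambda+KZ\right)\le 4(K+1)b+\frac{4OPT}{\lambda}.$$

The theorem follows, because $OPT/\lambda=m/\alpha$, $b=8m$ and $12\le4(K+1)$. □

**Corollary 6.** *There are a constant $C$ and a randomized polynomial time algorithm that, given only $(X,V,d,k)$, misclassifies at most $(4/\alpha+C)(\lfloor\varepsilon n\rfloor+1)$ points in expectation, for all $\alpha,\varepsilon$ such that the instance has the $(1+\alpha,\varepsilon)$-property.*

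*Proof.* Let $\rho=1.99995$. By Markov's inequality, the best of $O(\log n)$ runs of the algorithm of [8] has cost $U\le\rho\,OPT$ with probability at least $1-1/n$. The failure event contributes at most one misclassified point in expectation. Apply Theorem 2 with $K=4\rho/(2-\rho)$, for which $(2+8/K)\rho=4$. □

**Remark 1.** *The result does not depend much on [8]. With the algorithm of [10] and $K=1/\delta$, the first factor in Theorem 2 is $(4+O(\delta))/\alpha+O(1/\delta)$. With any $\rho$-approximation algorithm and $K=2$, it is $6\rho/\alpha+96$.*

# 4 Lower Bounds on the Misclassification

## 4.1 Hiding the Number of Centers

Our instances have two parts. The first has few points, and encodes a set system whose minimum cover size $\kappa$ is hard to compute. It uses up about $\kappa$ centers. The second part, which we call the gadget, has many points, and its best clustering depends on how many centers are left. A clustering with small misclassification will narrow $\kappa$ down to a short list of possibilities.

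We reduce from SAT and from Multicolored Clique. In the latter problem, the vertices of a graph have $h\ge3$ colors and we seek a clique with one vertex of each color. It is $NP$-complete, and $W[1]$-complete with parameter $h$. Given $L$ instances numbered $0,\dots,L-1$, we define their *answer* $l$ to be the sum of $2^i$ over the "no" instances $i$. We write $J=2^L$, so that $0\le l<J$. The proofs of the lemmas in this section are in Appendix A.

**Lemma 7.** *Let $B\ge1$ and $\sigma\in(0,1]$ be constants, and let $L=2\lceil2B/\sigma\rceil$. Suppose a procedure takes $L$ instances of SAT, or of Multicolored Clique with the same $h$, and lists at most $B$ numbers that include the answer with probability at least $\sigma$. Then the problem can be decided with one-sided error in polynomial time, using calls to the procedure (with unchanged $h$).*

Call a set system with $N$ elements and minimum cover size $\kappa$ *$g$-robust* if any $t<\kappa$ sets leave at least $(\kappa-t)N/g$ elements uncovered. Taking $t=0$ shows that $\kappa\le g$. Every system that has a cover is $N$-robust.

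**Lemma 8.** *Given a $g$-robust set system, an integer $k_0$ and $p,\eta>0$, we can construct a metric space $\mathcal H$ with $N\lceil2gk_0/\eta\rceil$ points to be clustered, in which some $\kappa$ centers have cost $pg$, and any $t\le k_0$ centers have cost at least $p(g+(\kappa-t)^+-\eta)$.*

In both reductions we describe a *reference solution*, whose clustering is the target. We place the parts so far apart that no solution of at most twice the reference cost assigns a point to a center in another part.

## 4.2 The Constant 4 is Optimal

**Lemma 9.** *Let $L$ be a constant. From $L$ instances of Multicolored Clique with $h$ colors and answer $l$, we can construct in polynomial time a $g$-robust set system with $\kappa=\kappa_0+l$, where $g=2Jh^3$ and $\kappa_0=(J-1)\binom h2$.*

**Theorem 10.** *Let $\delta\in(0,1)$ and $C\ge0$. Suppose a randomized algorithm, given $\alpha$, $\varepsilon$ and an instance with the $(1+\alpha,\varepsilon)$-property, misclassifies at most $((4-\delta)/\alpha+C)(\varepsilon n+1)$ points in expectation. If it runs in polynomial time, then $NP=RP$. If it runs in time $f(\alpha,k)$ times a polynomial, then Multicolored Clique has a randomized fixed-parameter algorithm.*

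*Proof.* Take $L$ from Lemma 7 with $B=96/\delta$ and $\sigma=\delta/16$, and apply Lemma 9. Let
$$\zeta=\delta/100,\qquad r=\lceil(3g+J+C)/\zeta\rceil,\qquad \alpha=1/(32Jr).$$

The gadget has groups $i=0,\dots,J-1$. Group $i$ consists of a *hub* in $X\setminus V$ and $r+i$ *sites*. Each of these sites is a set of $M_i=M(1+\frac{i}{8Jr})$ points at distance 0 from each other. A hub is at distance 1 from its sites, sites of the same group are at distance 2, and different groups are at distance 3.

Let $Q$ be the total number of sites, and let $k=Q+1-r+\kappa_0$. Add $\mathcal H$ with $k_0=k$, $p=3M$ and $\eta=\zeta/(96J)$. Write $u=M/(64J)$. The number of points in $\mathcal H$ does not depend on $M$. We take $M$ to be a polynomially large multiple of $8Jr$ such that this number is at most $\zeta u-1$. Define $\varepsilon$ by $\varepsilon n+1=(1+3\zeta)u$.

Let $T^i$ be the clustering of the gadget in which group $i$ is one cluster and every other site is its own cluster. The reference solution uses $\kappa$ centers in $\mathcal H$, and uses $T^l$ on the gadget with hub $l$ as the center of group $l$. It has exactly $k$ centers, and its cost is $3gM+(r+l)M_l\le(1+\zeta)rM$.

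**Claim 11.** *The instance has the $(1+\alpha,\varepsilon)$-property.*

Consider a solution of cost at most $(1+\alpha)OPT$ with $t$ centers in $\mathcal H$ and cost $G$ on the gadget. We have $\alpha OPT+\eta p\le2(1+2\zeta)u$, so Lemma 8 gives
$$3M(\kappa-t)^++G\le(r+l)M_l+2(1+2\zeta)u. \tag{3}$$
Since $(r+l)M_l\le(r+l+\frac14)M$, the right side is less than $(r+l+1)M$.

Call a site closed if it has no center. Let $e$ be the number of centers in the gadget beyond one for each site that is not closed. The number of closed sites is
$$Q-(k-t-e)=r+l+(t-\kappa)+(e-1).$$
Each closed site costs at least $M$, and at least $2M$ if its hub is not a center.

If $t<\kappa$, the left side of (3) is at least $(r+l-1+2(\kappa-t))M$, which is too large. If $t\ge\kappa$ and $e=0$, it is at least $2(r+l-1)M$, which is also too large. So $t\ge\kappa$ and $e\ge1$, and at least $r+l$ sites are closed. By (3), exactly $r+l$ are closed, $e=1$, and the hub of every closed site is a center.

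The closed sites thus belong to a single group $i\ge l$. If $i>l$, they cost at least $(r+l)M_l+8u$, contradicting (3). Hence the centers in the gadget are located as in the reference solution. Every point assigned differently from $T^l$ pays at least 2 more, so there are at most $(1+2\zeta)u$ such points. Together with all points of $\mathcal H$, this is at most $\varepsilon n$. ◇

**Claim 12.** *For any partition of the gadget's points into $k$ clusters, there are at most $96/\delta$ indices $i$ such that it misclassifies at most $(2-\delta/8)rM$ points with respect to $T^i$.*

Let $\Lambda$ be the set of these indices, and assume $s=|\Lambda|\ge2$. Give every site weight 1, divided equally among its points. The misclassified weight is then at most $(2-\delta/8)r$ for each $i\in\Lambda$. We bound from below, summed over $i\in\Lambda$, the weight misclassified with respect to $T^i$ inside and outside group $i$.

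Let $y_i$ be the weight of the points of group $i$ that are correctly classified with respect to $T^i$. These points are in one cluster. Fix $i_0\in\Lambda$. For $i\ne i_0$, at least $y_i-1$ of their weight is misclassified with respect to $T^{i_0}$. Hence $\sum_{i\in\Lambda\setminus\{i_0\}}(y_i-1)\le2r$. As $y_{i_0}\le2r$, the errors inside the groups sum to at least $sr-4r-s$.

Let $f_j(x)$ be the weight of site $x$ in cluster $j$. Outside group $i$, the correctly classified weight is at most $\sum_j\max_{x\notin\text{group }i}f_j(x)$. Let $\omega(x)=1$ for the $Q_\Lambda$ sites whose group is in $\Lambda$, and $\omega(x)=2$ for the others. Then
$$\sum_{i\in\Lambda}\ \max_{x\notin\text{group }i}f_j(x)\le s-2+\sum_x\omega(x)f_j(x).$$
Indeed, let $x_1$ maximize $f_j$. If $\omega(x_1)=2$, the left side is $sf_j(x_1)$. Otherwise it is $(s-1)f_j(x_1)+f_j(x_2)$ for some other site $x_2$.

Summing over $j$, at most $(s-2)k+2Q-Q_\Lambda$ of the total outside weight $sQ-Q_\Lambda$ is correctly classified. So the errors outside the groups sum to at least $(s-2)(Q-k)\ge(s-2)(r-g-1)$. Altogether,
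$$s(2-\delta/8)r\ge2sr-6r-s(g+2).$$
Since $g+2\le\delta r/16$, it follows that $s\le96/\delta$. ◇

We run the algorithm on this instance. Because $u/\alpha=rM/2$ and $C\alpha\le\zeta$, the expected number of misclassified points is at most
$$(4-\delta+\zeta)(1+3\zeta)\,rM/2\le(2-\delta/4)rM.$$
By Markov's inequality, the number is at most $(2-\delta/8)rM$ with probability at least $\delta/16$. In that case $l$ is among the indices of Claim 12, which we can list by computing $J$ maximum weight matchings. The reduction takes polynomial time, and $\alpha$ and $k$ depend only on $h$. Both statements now follow from Lemma 7. □

**Remark 2.** *In these instances $\varepsilon/\alpha$ is about $1/(2J)$, a small constant. The lower bound therefore applies where the guarantee of Corollary 6 is meaningful.*

## 4.3 Fixed $\alpha$ and $\varepsilon$

If $\alpha$ is a constant, a single center makes too little difference to the cost. We need the possible values of $\kappa$ to be far apart.

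**Lemma 13.** *Let $L$ and $\zeta\in(0,1)$ be constants. From $L$ instances of SAT with answer $l$, we can construct in randomized polynomial time a set system and integers $a$ and $\kappa_0\le N$, with $N=O(a)$, such that with probability at least $1/2$,*
$$\kappa_0+la-\zeta a\le\kappa\le\kappa_0+la.$$
*We can make $a$ exceed any given constant. The constant in $O(a)$ depends only on $L$ and $\zeta$.*

**Theorem 14.** *For every $\delta\in(0,1)$ there is an $\alpha_0>0$ such that the following holds for all fixed rationals $0<\varepsilon\le\alpha\le\alpha_0$. Unless $NP=RP$, no randomized polynomial time algorithm misclassifies at most $(1-\delta)\varepsilon n/\alpha$ points in expectation on all instances with the $(1+\alpha,\varepsilon)$-property.*

*Proof.* Take $L$ from Lemma 7 with $B=8/\delta$ and $\sigma=\delta/8$. Apply Lemma 13 with $\zeta=\delta/100$, and suppose that it succeeds. Constants in $O(\cdot)$ depend only on $\delta$. We take $\alpha_0$ small in terms of $\delta$, and $a$ large in terms of $\delta$ and $\alpha$.

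Let $q=\lfloor a/(5\alpha)\rfloor$ and $\beta=a/q\in[5\alpha,6\alpha]$. For $0\le i<J$, let $q_i=q-ia=(1-O(\alpha))q$. The points of the gadget form the grid $\prod_i\{1,\dots,q_i\}$, whose size we denote by $P$. An *$i$-slice* is the set of grid points with a given $i$-th coordinate. Every slice is an element of $X\setminus V$. The distances are as follows:

- An $i$-slice is at distance $d_i=1+2i\alpha$ from its own points, and at distance 3 from the other grid points.
- Two grid points are at distance 2 if they share a coordinate, and at distance 3 otherwise.
- Two slices are at distance 2.

All distances are in $[1,3]$, and a triangle with two sides shorter than 2 has third side 2. So this is a metric.

Add $\mathcal H$ with $g=N$, $k_0=q+\kappa_0$, $p=P/q$ and $\eta=1$. It has $O(q^3)$ points, which is at most $\alpha^2P$ because $J\ge4$. Add isolated points, each forming a part of its own, until $n=\lceil(1+7\zeta)\alpha P/\varepsilon\rceil$. This is possible since $\varepsilon\le\alpha$. Let $k$ be $k_0$ plus the number of isolated points.

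The reference solution has centers at the isolated points, $\kappa$ centers in $\mathcal H$, and centers at all $l$-slices. Note that $\kappa+q_l\le k_0$. Its cost is $pg+d_lP=(1+O(\alpha))P$.

**Claim 15.** *The instance has the $(1+\alpha,\varepsilon)$-property.*

Consider a solution of cost at most $(1+\alpha)OPT$ with $t$ centers in $\mathcal H$. Let $s=(\kappa-t)^+/q$, and let $G$ be the average cost of a grid point. We treat a grid point that is a center as being at distance 2 from itself, which changes $G$ by $O(\alpha^2)$. By Lemma 8,
$$s+G\le d_l+\alpha+O(\alpha^2). \tag{4}$$
The gadget has at most $k_0-t\le q_l+\zeta a+sq$ centers.

Call a slice open if it is a center, and let $t_i$ be the fraction of $i$-slices that are open. Every grid point pays at least 1. A fraction $\prod_i(1-t_i)$ of the grid lies in no open slice and pays at least 2. By (4), both $s$ and this product are $O(\alpha)$. The bound on the number of centers then gives $\sum_it_i\le5/4$.

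The product is less than $4^{-J}$, so some $t_i$ is at least $3/4$. Fix this $i$. The other $t_j$ sum to at most $1/2$, so the product is at least $(1-t_i)/2$. Hence $f=1-t_i$ is $O(\alpha)$.

Choose one center at each open $i$-slice and call it *main*. Let the other centers in the gadget consist of $y_1q$ grid points and $y_2q$ slices. Counting centers gives
$$y_1+y_2\le f+s+(i-l+\zeta)\beta. \tag{5}$$
In particular, $y_1$ and $y_2$ are $O(\alpha)$.

Let $F$ be the set of $fP$ points whose $i$-slice is not open. A $j$-slice with $j\ne i$ contains $fP/q_j$ points of $F$. So all but $O(\alpha^2)P$ points of $F$ lie in no open slice, and share no coordinate other than the $i$-th with a center in the grid. These points pay 3, except for at most $(y_1+O(\alpha^2))P$ that share the $i$-th coordinate with such a center and pay at least 2.

Now consider the points outside $F$ that are not assigned to the main center of their $i$-slice. At most $(y_2+O(\alpha^2))P$ of them are assigned to a slice containing them, and these pay at least $d_i-O(\alpha)$. The remaining $eP$ points pay at least 2, so $e=O(\alpha)$ by (4). Altogether, $G\ge d_i+f+(f-y_1)^++e-O(\alpha^2)$, and (4) yields
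$$s+f+(f-y_1)^++e\le\alpha+2(l-i)\alpha+O(\alpha^2). \tag{6}$$

If $i>l$, the right side of (6) is negative. If $i<l$, then (5) gives $s+f\ge(l-i-\zeta)\beta\ge4(l-i)\alpha$, which also contradicts (6). So $i=l$, and (5) gives $y_2\le s+(f-y_1)^++6\zeta\alpha$. By (6), the number of misclassified points, including all of $\mathcal H$, is at most
$$(f+e+y_2+O(\alpha^2))P\le(1+7\zeta)\alpha P\le\varepsilon n.\qquad ◇$$

Suppose an algorithm as in the theorem exists. It misclassifies at most $(1-\delta)((1+7\zeta)P+1)\le(1-\delta/2)P$ points in expectation. By Markov's inequality, with probability at least $\delta/4$ it classifies at least $\delta P/4$ grid points correctly.

For each $i$, compute a best matching between its clusters and the $i$-slices, and let $A_i$ be the set of correctly classified grid points. List all $i$ with $|A_i|\ge\delta P/4$.

For $i\ne j$, each of the at most $q_i$ clusters matched to an $i$-slice has at most $P/(q_iq_j)$ points in $A_i\cap A_j$. Hence $|A_i\cap A_j|\le2P/q$, and $\sum_i|A_i|\le P+J^2P/q\le2P$. The list therefore has at most $8/\delta$ entries. Allowing for failure in Lemma 13, it contains $l$ with probability at least $\delta/8$. By Lemma 7, $NP=RP$. □

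# 5 Conclusion and Open Problems

Under the $(1+\alpha,\varepsilon)$-property, the best misclassification guarantee achievable in polynomial time has leading term $4\varepsilon/\alpha$, unless $NP=RP$. It can be achieved without finding or verifying the parameters.

If the exponent of the running time may depend on $\alpha$, our bounds place the leading constant between 1 and 4, and we leave its value open. Our guarantee holds in expectation, and we do not know whether a deterministic algorithm without parameters can match it. The constant $C$ in Corollary 6 is large, and we make no claim about performance on the data sets of [18]. Finally, it would be interesting to find the optimal guarantees for the $k$-means and min-sum objectives, and to learn whether knowing the parameters helps there.

# A Proofs

*Proof of Lemma 1.* Let $v_j$ be the center of $O_j$. No $O_j$ is empty, since otherwise we could lower the cost by giving a point of positive cost its own center. Let $W_j=O_j\cap C_j^*$. Fewer than $m$ points lie outside $\bigcup_jW_j$.

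Call $x\in W_j$ *loose* if $d(x,v_{j'})<d(x,v_j)+\lambda$ for some $j'\ne j$. To *move* $x$ is to reassign it to one fixed such $j'$. Moving $m$ loose points adds at most $\alpha OPT$ to the cost, so the result must misclassify fewer than $m$ points. We count three kinds of loose points.

First, suppose that $3m$ loose points lie in sets with $|W_j|\ge2$. For these sets $\lfloor|W_j|/2\rfloor\ge|W_j|/3$. So we can move $m$ loose points in total, taking $m_j\le|W_j|/2$ from $W_j$. Afterwards no cluster has more than $|W_j|-m_j$ points of $W_j$. At least $m$ points are then misclassified, a contradiction.

Second, fewer than $m$ loose points lie in sets with $|W_j|=1$ and $C_j^*\ne W_j$, because each such $C_j^*$ contains a point outside $\bigcup_jW_j$.

Third, suppose that $3m$ loose points $x$ have $C_j^*=W_j=\{x\}$. Their arcs $(j,j')$ form a loopless graph of outdegree at most one, which is 3-colorable. Move $m$ of these points whose indices $j$ have the same color, and consider any matching with the target. If a moved point $x$ is correctly classified, then cluster $j'$ is matched to $\{x\}$. In that case all points of the nonempty set $O_{j'}$, none of which was moved, are misclassified. Different such $x$ have different $j'$. Again at least $m$ points are misclassified, a contradiction.

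Call the loose points and the points outside $\bigcup_jW_j$ bad. There are at most $8m$ of them, and (i) holds. For good points $x\in O_i$ and $y\in O_j$ with $i\ne j$,
$$2\lambda\le d(x,v_j)-d(x,v_i)+d(y,v_i)-d(y,v_j)\le2d(x,y).\qquad □$$

*Proof of Lemma 7.* Repeat the procedure polynomially many times, and keep the numbers that occur in at least a $\sigma/2$ fraction of the lists. There are at most $2B/\sigma\le L/2$ of them. By Hoeffding's inequality, they include the answer except with exponentially small probability.

We search for a witness, that is, an assignment or a clique listed by color, one bit at a time. Whether some witness has a given prefix is an instance of the same problem, obtained by fixing variables or deleting vertices.

We maintain at most $L/2$ prefixes, one of which extends to a witness if there is any. Extend each prefix by both bits, and apply the above to the resulting instances, repeating some if there are fewer than $L$. Each number that we keep declares which instances are "yes" instances. For each such number, retain one prefix that it declares extendable, if there is one. This preserves the invariant with high probability. We accept if we reach a valid witness, and reject otherwise. □

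*Proof of Lemma 8.* Let $w=\lceil2gk_0/\eta\rceil$ and $\Delta=pg/(wN)$. The points to be clustered are $w$ copies of each element, and each set is an additional possible center. A set is at distance $\Delta$ from the copies of its elements. All other distances are $2\Delta$.

A minimum cover has cost $wN\Delta=pg$. With $t$ centers, at least $(\kappa-t)^+N/g$ elements are in no chosen set. Allowing for the points that are themselves centers, the cost is at least $pg+p(\kappa-t)^+-2\Delta t$. Finally, $2\Delta t\le\eta p$. □

*Proof of Lemma 9.* In each instance, add an edge on two new vertices for every pair of colors. As $h\ge3$, this creates no clique with all colors. Name the vertices by distinct vectors in $\mathbb F_2^D$, where $D$ is the same for all instances and $2^D$ is polynomial.

The set system for one instance has a *guard* $(\{i,j\},s)$ for each pair of colors and each $s\in\mathbb F_2^D$. It also has a *test* $(i,j,j',s)$ for each ordered triple of distinct colors and each $s$. One set consists of all tests. In addition, each edge has a set, which contains the guards of its pair of colors. If the edge has an endpoint $x$ of color $i$, its set contains the test $(i,j,j',s)$ in two cases:

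- its other endpoint has color $j$ and $\langle x,s\rangle=0$;
- its other endpoint has color $j'$ and $\langle x,s\rangle=1$.

Let $q=\binom h2$. The $q$ edges of a multicolored clique form a cover, and there is always a cover with $q+1$ sets. Any $t<q$ sets miss at least $(q-t)2^D\ge(q+1-t)2^{D-1}$ guards.

In a "no" instance, any $q$ sets either miss $2^D$ guards, or include edges with color pairs $\{i,j\}$ and $\{i,j'\}$ whose endpoints $x,x'$ of color $i$ differ. In the latter case we may assume the sets are one edge per pair of colors. For each of the $2^{D-1}$ vectors $s$ with $\langle x,s\rangle\ne\langle x',s\rangle$, one of the tests $(i,j,j',s)$ and $(i,j',j,s)$ is then uncovered.

So the minimum cover size is $q$ for a "yes" instance and $q+1$ for a "no" instance, and each set short of this number leaves at least $2^{D-1}$ elements uncovered. Take the disjoint union of $2^i$ copies of the system for instance $i$, over all $i$. It has $\kappa=\kappa_0+l$ and $N\le Jh^32^D$, so it is $2Jh^3$-robust. □

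*Proof of Lemma 13.* By the PCP theorem in the form given by Feige [12], there is a constant $\gamma>0$ such that SAT reduces to 3CNF formulas in which every variable occurs in exactly five clauses, and which are either satisfiable or have at least a $\gamma$ fraction of their clauses violated by every assignment. By taking disjoint copies, we can assume that all $L$ formulas have the same sufficiently large number $m$ of clauses, and $\nu=3m/5$ variables. Let $a=\lfloor\gamma m/10\rfloor$.

Choose $a$ lists, each consisting of $D$ independent random clause indices. Consider the event that some set of at least $\gamma m/2$ indices is missed by at least $\zeta a/J$ lists. Its probability is at most $2^{m+a}(1-\gamma/2)^{D\zeta a/J}$, which is below $1/2$ for a large enough constant $D$. Suppose that this event does not occur.

The set system for one formula has an element for each variable and an element for each of the $aD$ list entries. Each list is a set. Each literal is a set too, containing its variable and the entries whose clause contains the literal. A cover needs a literal for every variable. There is always a cover with $\nu+a$ sets, and there is one with $\nu$ sets if the formula is satisfiable.

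If the formula is not satisfiable, the literals in a minimum cover consist of an assignment and at most $a$ others. So at least $\gamma m-5a\ge\gamma m/2$ clauses contain no chosen literal. Every list that meets these clauses must be in the cover, which therefore has at least $\nu+(1-\zeta/J)a$ sets.

Take the disjoint union of $2^i$ copies of the system for formula $i$, over all $i$, and let $\kappa_0=(J-1)\nu$. The bounds on $\kappa$ follow, and $N=(J-1)(\nu+aD)=O(a)$. □
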